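# Near-Optimal Stochastic Triggers in Polynomial Time: Optimal Stopping and Certainty-Equivalent Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear Gaussian plant of order $n$ whose sensor runs a steady-state Kalman filter and decides when to update a certainty-equivalent controller with a linear predictor. For this fixed controller and any rate budget $a/b$, we construct a stochastic scheduler that meets the budget and whose excess control cost is within a factor $1+\varepsilon$ of the best among all causal schedulers. The design succeeds with high probability. Its expected number of arithmetic operations is polynomial in $n$, $b$ and $1/\varepsilon$. The result rests on a general theorem: every $T$-step optimal stopping problem with rewards in $[0,1]$ can be solved to additive accuracy $\varepsilon$, from a simulator alone, in $O(T\varepsilon^{-c})$ expected operations, where $c$ is an absolute constant. Previous bounds of this generality were exponential in $T$ or in $1/\varepsilon$. Our constant $c$ is very large, so the results concern complexity rather than numerical practice.

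## I. Introduction

Sensors that share a network or run on batteries cannot report every sample. Event-triggered control lets them report only when the data justify it. The basic design question is how small the control cost can be for a given communication rate, and which scheduler attains it.

For scalar plants, this trade-off is well understood [1], [2]. For vector plants, the optimal scheduler is described by a dynamic program over the estimation error [3], [4], or by a free-boundary problem in continuous time [5]. Solving these on a grid takes time exponential in the plant order. The authors of [6] avoided the grid at the price of a constant-factor loss.

Stochastic triggers offer another route. The rule of [7] stays silent with a probability given by a Gaussian kernel, which keeps the error conditionally Gaussian. Demirel, Leong, Gupta and Quevedo [8] used such a rule to obtain closed-form expressions for the communication rate and the control cost in any dimension. Their formulas describe one family of schedulers, and Gaussian kernels can leave a substantial gap to the optimum (see Section IV). We ask whether a randomized trigger can approach the optimal trade-off while remaining tractable.

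Choosing the next transmission time is an optimal stopping problem, and the same obstacle is known there. Nested simulation does not depend on the dimension, but its bounds are exponential in the horizon $T$ [9], [10]. Regression methods [11] need good basis functions. The closest result to ours is due to Chen and Goldberg [12]. For rewards in $[0,1]$, they reach accuracy $\varepsilon$ with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations, and they ask for faster algorithms. To our knowledge, no bound polynomial in both $T$ and $1/\varepsilon$ was known.

*Contributions.* The main results are the following.

1. For every stopping problem with rewards in $[0,1]$ and a simulator, we construct an $\varepsilon$-optimal stochastic trigger that runs in $O(T\varepsilon^{-c})$ expected operations (Theorem 7). No smoothness, discounting or margin condition is needed.
2. For the controller of [8] and a rate budget $a/b$, we compute the optimal excess cost to relative accuracy $\varepsilon$, with high probability, together with a scheduler that attains it without exceeding the budget. The expected time is polynomial in $n$, $b$ and $1/\varepsilon$ (Theorem 10). The plant may be unstable.
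3. The main new tool is a thinning procedure that discards most stopping opportunities at little loss (Lemma 5). Applied in a cascade, it makes each halving of the error cost only a constant factor.

Several ingredients are borrowed. We use the random tree of [9] at bounded depth, and the martingale of a policy's value, as in [13]. Improving a stopping rule by nested simulation is studied in [14], with preselected exercise dates in [15] and with multilevel sampling in [16]. Halving the error with the previous solution as a control variate appears in [17] for finite decision processes. Our time-out estimate uses the covariance recursion of [7], [8].

*Outline.* Section II sets up the control and stopping problems. Section III gives the constructions and results, Section IV illustrates them, and Section V discusses their limits. All proofs are in the Appendix.

## II. Problem Formulation

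*Process model.* We adopt the architecture of [8]. The plant is

$$\boldsymbol x_{k+1}=A\boldsymbol x_k+B\boldsymbol u_k+\boldsymbol w_k,\qquad \boldsymbol y_k=C\boldsymbol x_k+\boldsymbol v_k,$$

with $\boldsymbol x_k\in\mathbb R^n$. The noises are independent, white, zero-mean and Gaussian, with covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The initial state is Gaussian and independent of them. The cost weights are $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The pairs $(A,B)$ and $(A,\Sigma_w^{1/2})$ are stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable. The sensor runs a Kalman filter in steady state. A packet is sent at time $0$.

*Sensor and scheduler.* Let $\hat{\boldsymbol x}^s_k$ be the sensor's estimate and $F_\infty$ its error covariance. The estimate is sent when $\sigma_k=1$. A *scheduler* is any rule that selects $\sigma_k\in\{0,1\}$ from the sensor's past and present data and private random numbers.

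*Controller and performance criterion.* Let $S_\infty$ and $L_\infty$ be the stabilizing solution and the gain of the control Riccati equation. The controller is

$$\boldsymbol u_k=-L_\infty\hat{\boldsymbol x}^c_k,\qquad
\hat{\boldsymbol x}^c_k=\begin{cases}\hat{\boldsymbol x}^s_k&\text{if }\sigma_k=1,\\ A\hat{\boldsymbol x}^c_{k-1}+B\boldsymbol u_{k-1}&\text{if }\sigma_k=0.\end{cases}\tag{1}$$

Put $M=L_\infty^\top(B^\top S_\infty B+R)L_\infty$. Completing squares shows that the average quadratic cost, with terminal weight $S_\infty$, is $\operatorname{Tr}(S_\infty\Sigma_w)+\operatorname{Tr}(MF_\infty)+D$. Here the *excess cost* $D$ and the communication rate $\bar\sigma$ are

$$D=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\big|M^{1/2}(\hat{\boldsymbol x}^s_k-\hat{\boldsymbol x}^c_k)\big|^2,\qquad \bar\sigma=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\sigma_k .$$

The optimal trade-off is $D^*(r)=\inf\{D:\bar\sigma\le r\}$, where the infimum is over all schedulers.

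Between transmissions, the difference of the two estimates obeys

$$\boldsymbol e_0=0,\qquad \boldsymbol e_{t+1}=A\boldsymbol e_t+\boldsymbol\eta_t .$$

The index $t$ is the time since the last transmission, and the Kalman corrections $\boldsymbol\eta_t\sim\mathcal N(0,\Pi)$ are independent. Define

$$c_t=\boldsymbol e_t^\top M\boldsymbol e_t,\qquad \mu_t=\mathbf Ec_t,\qquad Y_t=\sum_{k=1}^{t-1}c_k,\qquad \bar Y_t=\mathbf EY_t .$$

The sequence $\mu_t$ is nondecreasing. If the same bounded stopping rule $\tau\ge1$ is used independently after each transmission, the renewal-reward theorem gives

$$\bar\sigma=1/\mathbf E\tau,\qquad D=\mathbf EY_\tau/\mathbf E\tau.\tag{2}$$

*Stopping problems and computational model.* We will choose $\tau$ by solving problems of the following kind.

**Definition 2 (Stopping problem).** A $T$-step stopping problem consists of a Markov chain $(z_t)$ on a Borel space and a measurable reward $g$ with values in $[0,1]$. The state includes a clock in $\{1,\dots,T\}$ that advances at every step. After clock value $T$, the chain enters an absorbing state $\partial$, at which all functions are zero. With $P$ the transition operator, the value is

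$$V(z)=\sup_\tau\mathbf E_z\,g(z_\tau)=\max\{g(z),PV(z)\}.$$

Stopping times may be randomized and do not exceed the absorption time. Path-dependent problems are included by taking the history as the state.

Drawing a successor of a given state counts as one operation, and so does evaluating $g$. A real arithmetic operation, a comparison, and a uniform or Gaussian random number each count as one too. In the control problem, $A$, $M$ and $\Pi^{1/2}$ are the input, and we charge $O(n^2)$ operations per simulated step.

## III. Main Results

We first solve the general stopping problem and then return to the control loop. Throughout, $x^\pm=\max\{\pm x,0\}$, and the constants in $O(\cdot)$ are absolute.

A *test* is a procedure that takes a state and returns $0$ or $1$, with fresh randomness at each call. The *work* of a procedure is its expected number of operations, as a function of the input state. Tests are used in two ways.

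- A *trigger* $\mathsf S$ stops the chain the first time it fires. If it fires with probability $p(z)$, its value $U$ satisfies $U=PU+p(g-PU)$.
- A *gate* $\mathsf G$ permits stopping only when it opens. If it opens with probability $f(z)$, the best value under this restriction satisfies

$$V^f=PV^f+f(g-PV^f)^+.\tag{3}$$

We measure how often tests fire, and how much work they need, relative to the value lost by waiting.

**Definition 3 (Load).** For $w\ge0$ and $\delta>0$, let $\|w\|_\delta$ be the smallest number such that

$$\mathbf E_z\sum_{t=0}^{\nu}w(z_t)\le\|w\|_\delta\left(1+\frac{V(z)-\mathbf E_zV(z_\nu)}{\delta}\right)\tag{4}$$

for all states $z$ and stopping times $\nu$.

The load is homogeneous, monotone and subadditive in $w$, and nondecreasing in $\delta$. Also $\|1\|_\delta\le T$. Conditioning on $z_1$ shows that, for $\nu\ge1$,

$$\mathbf E_zV(z_\nu)\ge PV(z)-j\delta\quad\Longrightarrow\quad\mathbf E_z\sum_{t=1}^\nu w(z_t)\le(1+j)\|w\|_\delta.\tag{5}$$

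**Definition 4 ($\delta$-solution).** Put $d=V-g$. Consider a trigger $\mathsf S$ with firing probability $p$ and value $U$, and a randomized estimator $\hat\beta$ of $\beta=g-PU$. They form a *$\delta$-solution of cost $\kappa\ge T$* if:

(a) $U\ge V-\delta$ at every state;

(b) $\|p(1+d^2/\delta^2)\|_\delta\le82$;

(c) $\hat\beta(z)$ is unbiased and has variance at most $\delta^2$ at every state;

(d) the work of $\mathsf S$ has load at most $\kappa$ at scale $\delta$, and the work of $\hat\beta$ is at most $\kappa$ at every state.

For $\delta\ge1$, the trigger that never fires and the estimator $\hat\beta=g$ form a $\delta$-solution of cost $O(T)$. We call it the *trivial solution*.

The first construction discards an opportunity if an equally good one is very likely to arise before the current trigger fires. Take a $\delta$-solution, a gate $\mathsf G$ with $\|f\|_\delta\le\Lambda$ for some $\Lambda\ge1$, and an integer $m\ge8$.

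- **Label.** At $z$, call $\mathsf G$. If it opens, let $\bar\beta$ be the average of $\lceil m^2\Lambda\rceil$ copies of $\hat\beta(z)$. The label is the largest element of $\{-2\delta,-2\delta+\delta/m,\dots,2\delta\}$ that does not exceed $\bar\beta$. There is no label if $\mathsf G$ stays closed or $\bar\beta<-2\delta$. For the trivial solution, set $\bar\beta=g(z)$ directly.
- **Probe.** Given $z$ and a label $l$, simulate the chain from $z$. At each later state, call $\mathsf S$ and draw a label. The probe *fails* if $\mathsf S$ fires or the chain is absorbed. Otherwise, it *succeeds* if the label is $l$, and continues if not.
- **New gate.** The gate $\mathsf G'$ opens at $z$ if $z$ receives a label and at least one of $m$ independent probes with that label fails.

**Lemma 5 (Thinning).** *Suppose that $V-PV\le\delta/2$ and $V^f\ge V-\delta$. Let the $\delta$-solution have cost $\kappa$, and let the work of $\mathsf G$ have load at most $\omega$ at scale $\delta$. Then the opening probability $f'$ of $\mathsf G'$ satisfies*

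$$V^{f'}\ge V^f-8\delta/m,\qquad\|f'\|_\delta\le415\,m^2 .$$

*The work of $\mathsf G'$ has load $O(m^2\omega+m^4\Lambda^2\kappa)$ at scale $\delta$. For the trivial solution, this load is $O(m^2\omega+m^3T)$.*

The bound on $\|f'\|_\delta$ involves neither $T$ nor $\Lambda$. Behind a gate of bounded load, the advantage of stopping, $\alpha=g-PV^f$, can be estimated by a simulation tree of bounded depth. The second construction computes such an estimate $\hat\alpha$ whenever the gate opens, and then

$$\text{fires with probability }\min\{1,\;8\hat\alpha^+/\delta\}.\tag{6}$$

This randomization restores condition (b) with the same constant, however large the load of the gate is.

**Lemma 6 (Refinement).** *Suppose that $V-PV\le\delta/2$ and that a $\delta$-solution of cost $\kappa$ is given. Let a gate satisfy $V^f\ge V-\delta/8$ and $\|f\|_\delta\le\Lambda$, with $\Lambda\ge1$, and let its work have load at most $\omega$ at scale $\delta$. Then one can construct a $(\delta/2)$-solution of cost at most $K(\Lambda)(\kappa+\omega)$, where $K(\Lambda)$ depends only on $\Lambda$.*

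Thinning directly with the most accurate solution would call that solution at every time step, multiplying the cost by a power of $T$ at each halving. We therefore thin first with crude, cheap solutions and then with more accurate ones. A solution that is $j$ halvings older is then called only $2^{O(j+1)}$ times.

**Theorem 7 (Optimal stopping in polynomial time).** *There are an absolute constant $c$ and an algorithm with the following property. For every $T$-step stopping problem in the sense of Definition 2 and every $\varepsilon\in(0,1/2]$, the algorithm implements a trigger whose value satisfies*

$$U(z)\ge V(z)-\varepsilon\quad\text{for all }z .$$

*From any state, running the trigger until it fires or the chain is absorbed takes $O(T\varepsilon^{-c})$ expected operations.*

**Remark 8.** By Hoeffding's inequality, averaging $O(\varepsilon^{-2}\log(2/\zeta))$ runs estimates $V(z)$ within $2\varepsilon$ with probability $1-\zeta$. Polynomial dependence on $1/\varepsilon$ is unavoidable for this task, since estimating a mean is a special case.

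To apply Theorem 7 to the control loop, we need a finite horizon and a scale for the optimal cost. Both need care, because $D^*(r)$ can be extremely sensitive to $r$. For $r=a/b<1$ and $\varepsilon\in(0,1/8]$, put

$$\ell=1/r,\qquad\Psi=\ell D^*(r),\qquad Z=b\,\bar Y_{\lfloor\ell\rfloor+1},\qquad\Theta=2080\,b^{11}\varepsilon^{-5},$$

$$\Phi_T=\inf\{\mathbf EY_\tau:\ \tau\le T,\ \mathbf E\tau\ge\ell\}.$$

**Lemma 9 (Time-out).** *If $\ell$ is an integer and $\mu_\ell\ge64\ell^3\varepsilon^{-5}\bar Y_\ell$, then $\Psi\ge(1-\varepsilon)\bar Y_\ell$. In every other case,*

$$Z\le\Theta\Psi\qquad\text{and}\qquad(1-4\varepsilon)\Phi_T\le(1+\varepsilon)\Psi,$$

*where $s=\lceil\ell/\varepsilon\rceil$ and $T=s+\lceil2\Theta(s+1)^3\varepsilon^{-6}\rceil$.*

**Theorem 10 (Optimal trade-off in polynomial time).** *Consider the controller (1) under Assumption 1. Let $r=a/b$ with integers $1\le a\le b$, and let $\varepsilon,\zeta\in(0,1/2]$. A randomized algorithm using $n^3(b/\varepsilon)^{O(1)}\log(1/\zeta)$ expected operations returns a stochastic scheduler and a number $\hat D$. With probability at least $1-\zeta$, they satisfy*

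$$\bar\sigma\le r,\qquad D^*(r)\le D\le\hat D\le(1+\varepsilon)D^*(r).$$

*The scheduler has a time-out of at most $(b/\varepsilon)^{O(1)}$ steps and uses $n^2(b/\varepsilon)^{O(1)}$ expected operations per transmission.*

These bounds do not depend on the eigenvalues of $A$ or on the conditioning of $M$ and $\Pi$.

**Remark 11.** The theorem also covers the priced criterion $D+\theta\bar\sigma$, of the type studied in [3], [6]. Suppose that its infimum is at least $\theta/h$ for a known $h\ge1$. Take $b=\lceil h/\varepsilon\rceil$, apply the theorem to $a=1,\dots,b$ with failure probability $\zeta/b$, and minimize $\hat D+\theta a/b$. Rounding a rate up to this grid costs at most $\varepsilon\theta/h$, so the result is within a factor $1+2\varepsilon$ of the infimum.

## IV. Numerical Example

The two examples below are evaluated analytically. The first shows the gap that Theorem 10 closes. Let

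$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},$$

with $\Sigma_w=\operatorname{diag}(2,0)$, $Q=\operatorname{diag}(0,2)$ and $\Sigma_v=R=2$. Then $M=\Pi=\operatorname{diag}(1,0)$, and the $c_t$ are independent squares of standard normal variables.

Take $r=1/2$. Periodic transmission gives $D=0.5$. Staying silent with probability $e^{-\lambda c_t}$ requires $\lambda=3/2$ and gives $D=(1+2\lambda)^{-3/2}=0.125$. The optimal rule stays silent when $c_t$ is below its median, and gives $D^*\approx0.0713$. The Gaussian kernel is thus about 75% above the optimum.

The second example illustrates thinning. Let the rewards be $T$ independent fair bits, and use the trivial solution with $\delta=1$, an always-open gate and $m=128$. A probe from clock value $t$ fails with probability $2^{-(T-t)}$. The expected number of retained opportunities is therefore at most $\sum_{j\ge0}\min\{1,128\cdot2^{-j}\}=9$, for every $T$.

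## V. Conclusions and Discussions

Optimal stopping with bounded rewards and a simulator can be approximated in time linear in the horizon and polynomial in the inverse accuracy. As a consequence, stochastic triggers approach the optimal trade-off of the loop in [8] at polynomial cost, in any dimension.

The results have four limits. First, the exponent $c$ from our proof is far too large for implementation. Second, the running time in Theorem 10 is polynomial in $b$ rather than $\log b$, and it counts real arithmetic operations. Third, the new triggers need not preserve Gaussianity. Fourth, the benchmark ranges over all schedulers but keeps the controller (1). Joint optimization over controllers is a separate question, studied in [18], on which we make no claim.

## VI. Appendix: Proofs

Two facts are used repeatedly. First, if a procedure with work $w$ is called at each step up to a stopping time $\nu$, the expected total work is $\mathbf E\sum_{t\le\nu}w(z_t)$. This holds because $\{\nu\ge t\}$ is decided before the call at time $t$. The same argument counts firings and openings.

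Second, if $V-PV\le\delta/2$, every $\delta$-solution satisfies

$$0\le V-PU\le2\delta,\qquad-d\le\beta\le2\delta.\tag{7}$$

***Proof of Lemma 5:***

*Step 1: Loss of value.* Write $W=V^{f'}$. We prove $W\ge V^f-8\delta/m$ by backward induction on the clock. Fix $z$. By the induction hypothesis, $W\ge V-2\delta$ at all later states.

Fix a label $l$ and run the chain from $z$. At each time $t\ge1$, call $\mathsf S$ first and then $\mathsf G'$. Let $\nu$ be the first time at which $\mathsf S$ fires, the chain is absorbed, or $\mathsf G'$ opens with label $l$. Let $\mathcal E$ be the event that one of the first two alternatives occurs at $\nu$, and put $\varphi(z,l)=\mathbf P(\mathcal E)$.

Let $q=q(z,l)$ be the failure probability of one probe. We claim that

$$(1-q(z,l))^m\,\varphi(z,l)\le1/m.\tag{8}$$

The initial segment of the run is distributed as a probe. If it succeeds at $z'$, the gate stays closed with probability $(1-q(z',l))^m$, and the run then starts afresh from $z'$. Assuming (8) at later states, we obtain $\varphi(z,l)\le q+1/m$. Since $(1-q)^m(1+mq)\le1$, the claim follows by backward induction.

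The trigger $\mathsf S$ stops at $\nu$ on $\mathcal E$ and continues otherwise. Hence

$$PU(z)=\mathbf E\big[g(z_\nu)\mathbb 1_{\mathcal E}+PU(z_\nu)\mathbb 1_{\mathcal E^c}\big].$$

A rule restricted by $\mathsf G'$ may stop at $\nu$ on $\mathcal E^c$. On $\mathcal E$, which is known before the gate is called at $\nu$, it may switch to the optimal restricted rule. Hence

$$PW(z)\ge\mathbf E\big[W(z_\nu)\mathbb 1_{\mathcal E}+g(z_\nu)\mathbb 1_{\mathcal E^c}\big].$$

Subtracting, and using $g-W\le2\delta$ at later states, we get

$$PU(z)-PW(z)\le2\delta\varphi(z,l)-\mathbf E[\beta(z_\nu)\mathbb 1_{\mathcal E^c}].\tag{9}$$

On $\mathcal E^c$, the average $\bar\beta_\nu$ computed at time $\nu$ is at least $l$. Let $\tau\ge\nu$ be the first time $t\ge1$ at which $\mathsf S$ fires or the chain is absorbed. Then $\mathbf EV(z_\tau)\ge PU(z)\ge PV(z)-\delta$. Bounding one squared error by the sum of all squared errors and applying (5) gives

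$$\mathbf E\big[(\bar\beta_\nu-\beta(z_\nu))^2\mathbb 1_{\mathcal E^c}\big]\le\frac{\delta^2}{m^2\Lambda}\,\mathbf E\sum_{t=1}^\tau f(z_t)\le\frac{2\delta^2}{m^2}.$$

Since $l\le2\delta$, inequality (9) now yields

$$g(z)-PW(z)\le\beta(z)-l+4\delta\varphi(z,l)+\sqrt2\,\delta/m.\tag{10}$$

Now call $\mathsf G'$ at $z$ itself, and condition on $\mathsf G$ opening. If a label $l$ is produced, then $\beta(z)-l\le|\bar\beta-\beta(z)|+\delta/m$ by (7), and the gate stays closed with probability $(1-q(z,l))^m$. If no label is produced, then $\bar\beta<-2\delta$, so

$$g(z)-PW(z)\le\beta(z)+2\delta\le|\bar\beta-\beta(z)|.$$

Let $h$ be the conditional probability that $\mathsf G'$ stays closed. Using (8), (10) and $\mathbf E|\bar\beta-\beta(z)|\le\delta/m$, we find

$$h\,(g-PW)^+\le(1+1+4+\sqrt2)\,\delta/m\le8\delta/m .$$

Since $f'=f(1-h)$, equation (3) gives

$$W\ge(1-f)PW+f\max\{PW,\;g-8\delta/m\}$$

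at $z$. Comparing with $V^f=(1-f)PV^f+f\max\{PV^f,g\}$ completes the induction.

*Step 2: Load of $f'$.* Fix a starting state and any stopping time $\nu$. Along the whole path, independently call $\mathsf S$ and draw labels. For each time $t$ with label $l$, let $I_t=\{t+1,\dots,t'\}$, where $t'$ is the first later time with a firing, absorption, or label $l$.

Given the past, the path on $I_t$ is distributed as a probe from $z_t$. For a fixed $l$, these intervals are disjoint. Among the intervals with $t\le\nu$, all but the last end by time $\nu$ and before absorption. Each failure among them therefore accounts for a distinct firing of $\mathsf S$. Consequently,

$$\mathbf E\sum_{t\le\nu}\mathbb 1\{\text{label }l\text{ at }t\}\,q(z_t,l)\le1+\mathbf E\sum_{t\le\nu}p(z_t).$$

Given label $l$, the gate opens with probability at most $mq(z_t,l)$. There are $4m+1$ labels, and $\|p\|_\delta\le82$. Thus $\|f'\|_\delta\le83m(4m+1)\le415m^2$.

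*Step 3: Work.* Let $w_0$ be the work of one transition, one call of $\mathsf S$ and one label. Then $\|w_0\|_\delta=O(\omega+m^2\Lambda^2\kappa)$. For the trivial solution, $\|w_0\|_\delta=O(\omega+mT)$.

Let $\nu'$ be the first firing or absorption time after $\nu$. For each $l$, the disjoint intervals $I_t$ with $t\le\nu$ lie in $\{1,\dots,\nu'\}$. By (5), the expected sum of $w_0$ over $\nu<t\le\nu'$ is at most $2\|w_0\|_\delta$. So the work of one probe per occurrence of $l$ has load $O(\|w_0\|_\delta)$. Multiplying by $m(4m+1)$ proves the lemma. ∎

***Proof of Lemma 6:***

*Step 1: A low-variance estimator.* Let $\nu$ be the first time $t\ge1$ at which a given test returns $1$ or the chain is absorbed. Assume that

$$\mathbf E_zV(z_\nu)\ge PV(z)-\delta\quad\text{for every }z.\tag{11}$$

Using independent calls along the simulated path, form

$$\Gamma(z,\nu)=\hat\beta(z)-\hat\beta(z_\nu)+\sum_{t=1}^\nu\xi_t,\qquad\xi_t=\mathsf S(z_t)\hat\beta(z_t).$$

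In $\xi_t$, the estimator is called only if $\mathsf S$ fires. Because $U=PU+p\beta$, the process $PU(z_t)+\sum_{u=1}^t(p\beta)(z_u)$ is a martingale. Optional stopping gives

$$\mathbf E\,\Gamma(z,\nu)=g(z)-\mathbf E_zg(z_\nu).\tag{12}$$

Put $\tilde p=p(1+d^2/\delta^2)$. By (7) and condition (c),

$$\mathbf E[|\xi_t|\mid z_t]\le4\delta\tilde p(z_t),\qquad\mathbf E[\xi_t^2\mid z_t]\le5\delta^2\tilde p(z_t).$$

By (5), (11) and condition (b), we have $\mathbf E\sum|\xi_t|=O(\delta)$ and $\mathbf E\sum\xi_t^2=O(\delta^2)$ from every starting state. Expand $(\sum|\xi_t|)^2$ and apply the first bound to the part of the path after time $t$. This shows that $\mathbf E(\sum|\xi_t|)^2=O(\delta^2)$, and hence

$$\mathbf E\big(\Gamma(z,\nu)-\beta(z)+\beta(z_\nu)\big)^2=O(\delta^2).\tag{13}$$

By (5), the work of $\Gamma$ is $O(\kappa)$ plus twice the load of the work of the test.

*Step 2: Truncation to bounded depth.* Let $\nu$ now be the first time $t\ge1$ at which the gate opens or the chain is absorbed. Then

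$$PV^f(z)=\mathbf E_z\max\{g,PV^f\}(z_\nu),$$

which implies (11). Define

$$\mathcal C_0=PU,\qquad\mathcal C_h(z)=\mathbf E_z\max\{g,\mathcal C_{h-1}\}(z_\nu).$$

Since $|PU-PV^f|\le\delta$, induction gives $|\mathcal C_h-PV^f|\le\delta$ and $PV-2\delta\le\mathcal C_h\le PV$.

Both $\mathcal C_h$ and $PV^f$ are optimal values of a problem in which one may stop at the first $h$ openings. They differ only in the payoff received after declining all $h$ openings, which is $PU$ or $PV^f$ respectively.

Take an optimal rule for either problem, and let $\nu_h$ be the time at which it stops, reaches the $h$-th opening, or is absorbed. Its payoff is at most $V(z_{\nu_h})$, so $\mathbf EV(z_{\nu_h})\ge PV(z)-2\delta$. By (5), the expected number of openings up to $\nu_h$ is at most $3\Lambda$. The $h$-th opening is therefore reached with probability at most $3\Lambda/h$. Using each optimal rule in the other problem gives

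$$|\mathcal C_h-PV^f|\le3\Lambda\delta/h.\tag{14}$$

*Step 3: Estimating the advantage.* Put $\alpha=g-PV^f$ and $\alpha_h=g-\mathcal C_h$. By (12),

$$\alpha_0=\beta,\qquad\alpha_h(z)=\mathbf E\big[\Gamma(z,\nu)-\alpha_{h-1}(z_\nu)^-\big].$$

The function $\beta+\alpha_{h-1}^-=\max\{g,\mathcal C_{h-1}\}-PU$ takes values in $[-2\delta,2\delta]$. By (13), the variable in brackets has variance $O(\delta^2)$, uniformly in $h$ and $z$.

Let $\hat\alpha_0$ be the average of $n_s$ copies of $\hat\beta$. Let $\hat\alpha_h(z)$ be the average of $n_s$ independent copies of $\Gamma(z,\nu)-\hat\alpha_{h-1}(z_\nu)^-$. The map $x\mapsto x^-$ is 1-Lipschitz, so Minkowski's inequality and induction give

$$\sup_z\big(\mathbf E(\hat\alpha_h(z)-\alpha_h(z))^2\big)^{1/2}=O\big((h+1)\delta/\sqrt{n_s}\big).$$

Set $\gamma=1/(8\Lambda)$ and $H=\lceil6\Lambda/\gamma\rceil$. Let $n_s$ be a sufficiently large absolute multiple of $\lceil(H+1)^2/\gamma^2\rceil$. By (14), the estimator $\hat\alpha=\hat\alpha_H$ satisfies

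$$\mathbf E(\hat\alpha(z)-\alpha(z))^2\le\gamma^2\delta^2\quad\text{for all }z.\tag{15}$$

Its work is $O(n_s^{H+1}(\kappa+\omega))$, and $n_s$ and $H$ depend only on $\Lambda$.

*Step 4: Condition (a).* Let $\mathsf S'$ be the trigger (6), with firing probability $p'$ and value $U'$. Writing $\phi=\min\{1,8\hat\alpha^+/\delta\}$, we have $p'=f\,\mathbf E\phi$. From (3),

$$V^f-U'=(1-p')P(V^f-U')+f\alpha^+-p'\alpha.\tag{16}$$

For fixed $\phi\in[0,1]$, the map $x\mapsto x^+-\phi x$ is 1-Lipschitz. Moreover, $\hat\alpha^+-\phi\hat\alpha\le\delta\phi/8$. Thus (15) gives

$$f\alpha^+-p'\alpha\le\delta p'/8+\gamma\delta f .$$

Iterate (16) until $\mathsf S'$ fires or the chain is absorbed. The expected sum of $p'$ along the way is at most one. Applying (4) to $f$, and using $V\ge g$, we obtain

$$V-U'\le\frac\delta8+\frac\delta8+\gamma\Lambda\,(\delta+V-U').$$

Since $\gamma\Lambda=1/8$, it follows that $V-U'\le3\delta/7\le\delta/2$.

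*Step 5: Condition (b).* We have $f\alpha^+=V^f-PV^f\le5\delta/8$. For any stopping time $\nu$,

$$\mathbf E_z\sum_{t<\nu}(f\alpha^+)(z_t)=V^f(z)-\mathbf E_zV^f(z_\nu)\le V(z)-\mathbf E_zV(z_\nu)+\delta/8 .$$

Hence $\|f\alpha^+\|_\delta\le\delta$. By (15), $p'\le8f\alpha^+/\delta+8\gamma f$, so $\|p'\|_\delta\le9$.

Firing requires $\hat\alpha>0$, so (15) also gives $p'(\alpha^-)^2\le\gamma^2\delta^2f$. In addition, $0\le d=V-PV^f-\alpha\le\delta+\alpha^-$. Therefore

$$\|p'(1+4d^2/\delta^2)\|_\delta\le\|9p'+8\gamma^2f\|_\delta\le82.\tag{17}$$

The load at scale $\delta/2$ is no larger.

*Step 6: Conditions (c) and (d).* Let $\tau'$ be the first time $t\ge1$ at which $\mathsf S'$ fires or the chain is absorbed. It satisfies (11) by Step 4. By (12), $\Gamma(z,\tau')$ is unbiased for $g-PU'$. By (7), (5) and (17),

$$\mathbf E\beta(z_{\tau'})^2\le4\delta^2+\mathbf E\sum_{t=1}^{\tau'}(p'd^2)(z_t)=O(\delta^2).$$

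With (13), this shows that $\Gamma(z,\tau')$ has variance $O(\delta^2)$. Averaging an absolute number of copies gives an estimator with variance at most $\delta^2/4$.

The trigger $\mathsf S'$ calls $\hat\alpha$ only when the gate opens. Its work therefore has load $O(\Lambda n_s^{H+1}(\kappa+\omega))$ at scale $\delta$, and hence at scale $\delta/2$. By Step 1, the work of the new estimator obeys the same bound. ∎

***Proof of Theorem 7:***

*Step 1: Padding.* Let $k_*=\lceil\log_2(1/\varepsilon)\rceil$, and put $\delta_k=2^{-k}$ for all integers $k$. Replace each state $z$ by a deterministic run $(z,0),\dots,(z,2^{k_*})$ with rewards $(g(z)-j\delta_{k_*})^+$. After this run, make the original transition.

The value at $(z,j)$ is $\max\{(g(z)-j\delta_{k_*})^+,PV(z)\}$. In particular, the value at $(z,0)$ is $V(z)$. The padded problem has horizon $T'=O(T/\varepsilon)$ and satisfies $V-PV\le\delta_{k_*}$. Lemmas 5 and 6 thus apply to it at every scale $\delta_k$ with $k<k_*$.

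A trigger for the padded problem gives one for the original problem: stop at $z$ if it fires anywhere in the run of $z$. This does not decrease the reward.

*Step 2: The cascade.* We construct $\delta_k$-solutions of cost $\kappa_k$. For $k\le0$, use the trivial solution, with $\kappa_k=\kappa_0=O(T')$. Suppose that all levels up to some $k$ with $0\le k<k_*$ are available.

Put $j_i=2^i-1$, and let $I$ be the smallest index with $j_I\ge k$. Then $j_I\le2k$. Start with the always-open gate. For $i=I,I-1,\dots,0$, thin the current gate using the $\delta_{k-j_i}$-solution and

$$m_i=128\cdot4^{j_i}.$$

Stage $i$ loses at most $8\delta_{k-j_i}/m_i=2^{-j_i}\delta_k/16$. The total loss is at most $\delta_k/8$, so the hypothesis on $V^f$ holds at every stage.

The scales decrease along the cascade, so a load bound from one stage remains valid at the next. Stage $I$ uses the trivial solution. Each stage $i<I$ may use $\Lambda=415m_{i+1}^2=O(256^{j_i})$.

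Let $\omega_i$ be the load, at scale $\delta_{k-j_i}$, of the work of the gate after stage $i$. Lemma 5 gives an absolute constant $K_0\ge1$ such that

$$\omega_i\le K_0^{\,j_i+1}(\omega_{i+1}+\kappa_{k-j_i}),\qquad\omega_{I+1}=O(T').$$

The final gate has $\|f\|_{\delta_k}\le415\cdot128^2$, which is an absolute constant. Lemma 6 therefore yields a $\delta_{k+1}$-solution of cost $O(\kappa_k+\omega_0)$. Since $\sum_{h\le i}(j_h+1)\le2(j_i+1)$, there is an absolute constant $K_1\ge1$ with

$$\kappa_{k+1}\le\sum_{i=0}^IK_1^{\,j_i+1}\kappa_{k-j_i}.\tag{18}$$

*Step 3: Solving the recursion.* Let $K_2=3K_1^2$. We show by induction that $\kappa_k\le\kappa_0K_2^k$ for $k\ge0$. The terms of (18) with $i<I$ have $j_i<k$, and their sum is at most

$$\kappa_0K_1K_2^k\sum_{j\ge0}(K_1/K_2)^j\le\tfrac32\kappa_0K_1K_2^k .$$

The last term is at most $\kappa_0K_1^{2k+1}\le\kappa_0K_1K_2^k$. This proves the claim.

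The trigger at level $k_*$ has value at least $V-\varepsilon$. By (4) and conditions (a) and (d), a complete run takes $O(\kappa_{k_*})=O(T\varepsilon^{-c})$ expected operations, with $c=1+\log_2K_2$. All procedures are defined recursively from the simulator and $g$, so none requires knowledge of $V$. ∎

***Proof of Lemma 9:***

*Step 1: A bound for all schedulers.* For $\rho\ge0$, let $G(\rho)=\sup_\tau\mathbf E[\rho\tau-Y_\tau]\ge0$, where the supremum is over bounded stopping times $\tau\ge1$.

Cut $\{0,\dots,N-1\}$ at the transmission times of any scheduler. Given the past, the length of each piece is a bounded stopping time for a fresh copy of $(\boldsymbol e_t)$. The total expected excess cost is therefore at least $\rho N-G(\rho)\sum_{k<N}\mathbf E\sigma_k$. It follows that

$$\Psi\ge\rho\ell-G(\rho).\tag{19}$$

*Step 2: A tail estimate.* For an integer $h\ge1$, put $X_h=\sup_{t\ge h}\{\rho(t-h)-(Y_t-Y_h)\}$. We claim that

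$$\mathbf EX_h\le2(\rho h)^{3/2}\mu_h^{-1/2}\qquad\text{if }0<\rho h\le\mu_h/15.\tag{20}$$

A Gaussian vector $\boldsymbol y$ with covariance $\Sigma$ and any mean satisfies

$$\mathbf Ee^{-\lambda|\boldsymbol y|^2}\le\det(\mathbf I+2\lambda\Sigma)^{-1/2}\le(1+2\lambda\operatorname{Tr}\Sigma)^{-1/2}.$$

Given the past at time $(i-1)h$, the vector $\boldsymbol e_{ih}$ has the covariance of $\boldsymbol e_h$. With $\chi=(\rho h/(2\mu_h))^{1/2}$, successive conditioning gives

$$\mathbf E\exp\Big(-\sum_{i=1}^jc_{ih}/(\rho h)\Big)\le\chi^j .$$

For $jh<t\le(j+1)h$, the expression defining $X_h$ is at most $\rho hj-\sum_{i\le j}c_{ih}$. Using $x^+\le e^{x-1}$ and $e\chi\le1/2$, we get $\mathbf EX_h\le\rho h\sum_{j\ge1}e^{j-1}\chi^j\le2\rho h\chi$. This proves (20).

*Step 3: The first case.* We may assume $\bar Y_\ell>0$. Take $\rho=\bar Y_\ell/\varepsilon$. For every $\tau$,

$$\rho\tau-Y_\tau\le\rho\ell-\min\{\rho,Y_\ell\}+X_\ell .$$

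Since $Y_\ell$ is a nonnegative quadratic form in centered Gaussian variables, $\mathbf EY_\ell^2\le3\bar Y_\ell^2$. The inequality $\min\{\rho,y\}\ge y-y^2/(4\rho)$ then gives $\mathbf E\min\{\rho,Y_\ell\}\ge(1-3\varepsilon/4)\bar Y_\ell$. By (20), $\mathbf EX_\ell\le\varepsilon\bar Y_\ell/4$. Now apply (19).

*Step 4: The scale in the other cases.* Let $h=\lceil\ell\rceil-1$, so that $1\le h\le b$ and $\ell-h\ge1/b$. We have $G(\rho)\le\rho h+\mathbf EX_h$. Taking $\rho=\mu_h/(16b^5)$ in (19) and (20) gives

$$\Psi\ge\mu_h/(32b^6),$$

which also holds trivially when $\mu_h=0$.

If $\ell$ is not an integer, then $Z\le b^2\mu_h$. If $\ell$ is an integer and the first case fails, then $Z=b(\bar Y_\ell+\mu_\ell)\le65b^5\varepsilon^{-5}\mu_h$. In both situations, $Z\le\Theta\Psi$.

*Step 5: The time-out.* Stopping times can be mixed, so $\Phi_T$ is convex and nondecreasing as a function of $\ell\in[1,T]$, for fixed $T$. Let $\rho\ge0$ be a subgradient at $\ell$. Then

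$$\mathbf EY_\tau\ge\Phi_T+\rho(\mathbf E\tau-\ell)\qquad\text{for all }\tau\le T.\tag{21}$$

If $\rho=0$, the choice $\tau=1$ gives $\Phi_T=0$, and we are done. Otherwise, the choice $\tau=\lfloor\ell\rfloor+1$ gives $\rho\le Z$, and $\tau=s$ gives $\mu_s\ge(1-\varepsilon)\rho$. Let $s_0\le s$ be the first index with $\mu_{s_0}\ge(1-\varepsilon)\rho$. Then $\bar Y_{s_0}\le s\rho$.

Put $\lambda=\varepsilon/(2(s+1)\rho)$. We claim that, for all weights $\lambda_k\in[0,\lambda]$,

$$\mathbf E\exp\Big(-\sum_{k<t}\lambda_kc_k\Big)\le\exp\Big(-(1-2\varepsilon)\rho\sum_{s\le k<t}\lambda_k\Big).\tag{22}$$

The left side is the probability that a Gaussian-kernel trigger stays silent. As in [7], [8], Gaussian integration shows that it equals $\prod_{k<t}\det(\mathbf I+2\lambda_k\Sigma_kM)^{-1/2}$, where

$$\Sigma_1=\Pi,\qquad\Sigma_{k+1}=A(\mathbf I+2\lambda_k\Sigma_kM)^{-1}\Sigma_kA^\top+\Pi .$$

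This Riccati map is nondecreasing in $\Sigma_k$ and nonincreasing in $\lambda_k$. Hence $\Sigma_k\succeq\bar\Sigma_k$, where $\bar\Sigma_k$ corresponds to the constant weight $\lambda$. The sequence $\bar\Sigma_k$ is nondecreasing, because $\bar\Sigma_2\succeq\bar\Sigma_1$.

In standardized noise coordinates, $Y_{s_0}$ is a nonnegative quadratic form of trace $\bar Y_{s_0}$. Reweighting the noise by $e^{-\lambda Y_{s_0}}$ thus leaves its covariance at least $(1+2\lambda\bar Y_{s_0})^{-1}\mathbf I$. Under this reweighting, $\boldsymbol e_{s_0}$ has covariance $\bar\Sigma_{s_0}$. So, for $k\ge s$,

$$\operatorname{Tr}(M\Sigma_k)\ge x:=\frac{(1-\varepsilon)\rho}{1+2\lambda s\rho}.$$

Claim (22) follows from

$$\tfrac12\log(1+2\lambda_kx)\ge\frac{\lambda_kx}{1+2\lambda x}\ge\lambda_k\frac{(1-\varepsilon)\rho}{1+\varepsilon}\ge\lambda_k(1-2\varepsilon)\rho .$$

Now let $\rho'=(1-4\varepsilon)\rho$ and

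$$X=\sup_{t>T}\big(\rho'(t-T)-(Y_t-Y_T)-4\varepsilon Y_T\big)^+ .$$

For every bounded $\tau$,

$$\rho'(\tau-\ell)-Y_\tau\le(1-4\varepsilon)\big[\rho(\tau\wedge T-\ell)-Y_{\tau\wedge T}\big]+X .$$

By (19) and (21), $\Psi\ge(1-4\varepsilon)\Phi_T-\mathbf EX$.

To bound $\mathbf EX$, use $y^+\le e^{\lambda y}/\lambda$ and apply (22) with weight $4\varepsilon\lambda$ before $T$ and weight $\lambda$ from $T$ on. This gives

$$\mathbf EX\le\frac1\lambda e^{-\varepsilon^2(T-s)/(s+1)}\sum_{j\ge1}e^{-2\varepsilon\lambda\rho j}\le\frac{2\rho(s+1)^3}{\varepsilon^5(T-s)}\le\frac{\varepsilon\rho}{\Theta}\le\varepsilon\Psi .\qquad∎$$

***Proof of Theorem 10:***

We prove the factor $1+11\varepsilon$ for $\varepsilon\le1/8$; rescaling $\varepsilon$ then gives the statement. If $r=1$, transmit at every step. Otherwise, compute $\mu_1,\dots,\mu_b$ in $O(n^3b)$ operations.

In the first case of Lemma 9, use period $\ell$ and return $\hat D=\bar Y_\ell/\ell$. If $Z=0$, use period $\lfloor\ell\rfloor+1$, which has zero excess cost. In the remaining case, take $T$ from Lemma 9 and put $\xi=\varepsilon/(6\Theta)$.

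*Step 1: Priced stopping problems.* For $\rho\in[0,Z]$, consider the chain $(t,\boldsymbol e_t,\tilde Y_t)$ for $1\le t\le T$, with

$$\tilde Y_t=\sum_{k<t}\min\{c_k,ZT\},\qquad g=\frac{\rho t-\tilde Y_t+ZT^2}{2ZT^2}\in[0,1].$$

Apply Theorem 7 with accuracy $\xi/(2T^2)$. Modify the trigger so that it also stops at time $T$ and whenever $c_t>ZT$.

Neither change lowers the reward. Stopping at $T$ is no worse than absorption, and continuing past a time with $c_t>ZT$ costs $ZT$ and gains at most $\rho T$. For the modified rule $\tau_\rho$, we have $Y_{\tau_\rho}=\tilde Y_{\tau_\rho}\le ZT^2$. Since $\tilde Y\le Y$ for every competing rule,

$$\mathbf EY_{\tau_\rho}+\rho(\ell-\mathbf E\tau_\rho)\le\Phi_T+\xi Z.\tag{23}$$

*Step 2: Mixing.* Use the rules $\tau_\rho$ on a grid of $[0,Z]$ with spacing at most $\xi Z/T$. By (23), for every $\rho\in[0,Z]$ some grid rule has $\mathbf EY_\tau+\rho(\ell-\mathbf E\tau)\le\Phi_T+2\xi Z$. By the minimax theorem, some mixture of grid rules satisfies

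$$\mathbf EY_\tau+Z(\ell-\mathbf E\tau)^+\le\Phi_T+2\xi Z.\tag{24}$$

For each grid rule, compute sample means $\hat\tau$ and $\hat Y$ that estimate $\mathbf E\tau$ within $\xi$ and $\mathbf EY_\tau$ within $\xi Z$. By Hoeffding's inequality, $(b/\varepsilon)^{O(1)}\log(1/\zeta)$ runs make all these estimates valid with probability at least $1-\zeta$. Assume that they are valid, and extend them linearly to mixtures.

Choose the mixture that minimizes $\hat Y+Z\Delta$, where $\Delta=(\ell+\xi-\hat\tau)^+$. A minimizer lies on an edge of the convex hull of the planar points $(\hat\tau,\hat Y)$, so it suffices to examine pairs of rules. By (24), the chosen mixture satisfies

$$\hat Y+Z\Delta\le\Phi_T+5\xi Z,\qquad\mathbf E\tau\ge\ell-\Delta .$$

*Step 3: Meeting the budget.* After each transmission, the sensor selects the deterministic time $\lfloor\ell\rfloor+1$ with probability $\min\{1,b\Delta\}$. Otherwise, it uses the chosen mixture. Since $\lfloor\ell\rfloor+1\ge\ell+1/b$, the mean cycle length is at least $\ell$.

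The mean cycle cost is at most

$$\ell\hat D:=\hat Y+\xi Z+Z\Delta\le\Phi_T+6\xi Z\le\Big(\frac{1+\varepsilon}{1-4\varepsilon}+\varepsilon\Big)\Psi\le(1+11\varepsilon)\Psi,$$

where we used Lemma 9. By (2), $\bar\sigma\le r$ and $D^*(r)\le D\le\hat D\le(1+11\varepsilon)D^*(r)$.

Finally, $T$, $1/\xi$ and the grid size are polynomial in $b/\varepsilon$, and each simulated step takes $O(n^2)$ operations. Theorem 7 gives the stated operation counts. ∎

## References

[1] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE Conf. Decision and Control*, 2002.

[2] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Automatic Control*, 2017.

[3] Y. Xu and J. P. Hespanha, "Optimal communication logics in networked control systems," *Proc. IEEE Conf. Decision and Control*, 2004.

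[4] T. Soleymani, J. S. Baras, and S. Hirche, "Value of information in feedback control: Quantification," arXiv:1812.07534.

[5] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489.

[6] R. Cogill, S. Lall, and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," *Proc. American Control Conf.*, 2007.

[7] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," arXiv:1402.0599.

[8] B. Demirel, A. S. Leong, V. Gupta, and D. E. Quevedo, "Trade-offs in stochastic event-triggered control," arXiv:1708.02756.

[9] M. Broadie and P. Glasserman, "Pricing American-style securities using simulation," *J. Economic Dynamics and Control*, 1997.

[10] Z. Zhou, G. Wang, J. Blanchet, and P. W. Glynn, "Unbiased optimal stopping via the MUSE," *Stochastic Processes and their Applications*, 2023.

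[11] F. A. Longstaff and E. S. Schwartz, "Valuing American options by simulation: A simple least-squares approach," *Review of Financial Studies*, 2001.

[12] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

[13] L. Andersen and M. Broadie, "Primal-dual simulation algorithm for pricing multidimensional American options," *Management Science*, 2004.

[14] A. Kolodko and J. Schoenmakers, "Iterative construction of the optimal Bermudan stopping time," *Finance and Stochastics*, 2006.

[15] C. Bender, A. Kolodko, and J. Schoenmakers, "Enhanced policy iteration for American options via scenario selection," *Quantitative Finance*, 2008.

[16] D. Belomestny, M. Ladkau, and J. Schoenmakers, "Multilevel simulation based policy iteration for optimal stopping: Convergence and complexity," *SIAM/ASA J. Uncertainty Quantification*, 2015.

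[17] A. Sidford, M. Wang, X. Wu, and Y. Ye, "Variance reduced value iteration and faster algorithms for solving Markov decision processes," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.

[18] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Value of information in feedback control: Global optimality," arXiv:2103.14012.
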